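# MULTIPLICATIVE UPDATES ARE OPTIMAL FOR SPARSE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\boldsymbol f=\Phi\boldsymbol\alpha^*$, where $\Phi\in[-1,1]^{m\times n}$ and $\|\boldsymbol\alpha^*\|_1\le1$. Multiplicative updates find a $T$-sparse $\hat{\boldsymbol\alpha}$ with $\|\Phi\hat{\boldsymbol\alpha}-\boldsymbol f\|_\infty\le\sqrt{2\ln(2m)/T}$, whether or not $\boldsymbol\alpha^*$ is sparse. We prove that, under the Exponential Time Hypothesis, no polynomial-time algorithm improves this guarantee by *any* constant factor. This holds even if $\boldsymbol\alpha^*$ has only $n^\delta$ nonzero entries and the algorithm may use $T=n^{1-\delta}$ entries of arbitrary sign and size. The Euclidean rate $1/\sqrt T$ of greedy approximation is optimal in the same sense, including its constant. Assuming only $\mathrm P\ne\mathrm{NP}$, both rates are optimal up to polylogarithmic factors. For the residual used by the Dantzig Selector, the optimal rate is $1/T$.

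***Index Terms*—** Sparse Approximation, Multiplicative Weights, Approximate Carathéodory Theorem, Hardness of Approximation, Lossless Expanders.

## 1. INTRODUCTION

A sparse approximation algorithm receives a matrix $\Phi$ and a vector $\boldsymbol f=\Phi\boldsymbol\alpha^*+\boldsymbol\mu$, where $\boldsymbol\alpha^*$ is $k$-sparse, and must explain $\boldsymbol f$ with few columns. Jafarpour, Schapire and Cevher [1] asked what can be guaranteed for every matrix. If the entries of $\Phi$ and the $\ell_1$ norm of $\boldsymbol\alpha^*$ are at most one and the noise is bounded, their MUSE algorithm reaches $\ell_\infty$ error $\|\boldsymbol\mu\|_\infty+O(\sqrt{\log m/T})$ with $T$ columns. In experiments with the Dantzig Selector they observed the faster rate $1/T$. They left open both this gap and the enforcement of hard sparsity constraints.

The analysis in [1] never uses the sparsity of $\boldsymbol\alpha^*$. Yet without noise the best possible error is zero as soon as $T\ge k$. One would therefore expect an efficient algorithm to do much better than $1/\sqrt T$ when $T$ is far larger than $k$.

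In this paper, we show that it cannot. Fix $\delta>0$, and let $\boldsymbol\mu=0$ and $k\le n^\delta\le T\le n^{1-\delta}$.

- Under the Exponential Time Hypothesis (ETH), the best error that can be guaranteed in polynomial time is $\sqrt{2\ln(2m)/T}$, up to a factor arbitrarily close to one. For columns in the Euclidean unit ball and $\ell_2$ error, it is $1/\sqrt T$ (Theorem 4.5).
- Improving either bound by a certain power of $\log n$ is NP-hard (Theorem 5.5).
- For Gram matrices, which are the matrices of the Dantzig Selector, the threshold lies between $1/(2T)$ and $2/T$ under ETH (Theorem 6.1).

All our reductions are deterministic.

The rate $1/\sqrt T$ goes back to Maurey [2]. In the $\ell_\infty$ norm it expresses the existence of near-optimal strategies of small support in zero-sum games [3, 4]. The known matching lower bounds [5, 6] use instances with *no* good sparse solution, so they do not apply under the hypothesis of [1].

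Computational lower bounds begin with Natarajan [7]. The closest to ours is due to Foster, Karloff and Thaler [8]. They rule out approximate solutions with $k\cdot2^{\log^{1-\delta}n}$ columns unless NP has randomized quasi-polynomial algorithms, but do not determine how the normalized error can decay with $T$. Lin, Mirrokni and Woodruff [9] determine the dependence of sparsity on the restricted condition number under a Small-Set Expansion hypothesis. There has also been recent progress on codes and lattices [10, 11, 12], where the linear constraints must hold exactly. We claim no priority for what our theorems imply about exact solutions. Our subject is the size of the error.

To obtain the sharp error, we start from the linearization of a constraint satisfaction problem by Arora, Babai, Stern and Sweedyk [13]. Its weakness is that a vector can mix many assignments. We attach to every label a short hash of the *entire* assignment, taken from the lossless expander of Kalev and Ta-Shma [14]. Apart from a small fraction of its $\ell_1$ mass, a sparse vector then splits by hash value into single assignments, and each of these pays in full for the constraints it violates.

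## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $\Delta^n$ for the probability simplex. A norm without a subscript is the $\ell_1$ norm. The *image* of $x\in\mathbb R^\Sigma$ under a map $\pi$ on $\Sigma$ is the vector $(\pi x)(s)=\sum_{\pi(a)=s}x(a)$. Taking an image preserves the sum of the entries and does not increase the norm.

We first recall the upper bound with its sharp constant, following Young [4].

**Lemma 2.1.** *Let $\Phi\in[-1,1]^{m\times n}$ and $\boldsymbol f=\Phi\boldsymbol\alpha^*+\boldsymbol\mu$ with $\|\boldsymbol\alpha^*\|\le1$. Then $T$ multiplicative updates find a $T$-sparse $\hat{\boldsymbol\alpha}$ with $\|\Phi\hat{\boldsymbol\alpha}-\boldsymbol f\|_\infty\le\|\boldsymbol\mu\|_\infty+\sqrt{2\ln(2m)/T}$.*

*Proof.* Let $g_i(\boldsymbol x)$, $i\in[2m]$, be the entries of $\pm(\Phi\boldsymbol x-\boldsymbol f)$, and start from $P_i=1$. In each round, choose $\boldsymbol x\in\{0,\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_n\}$ to minimize $\sum_iP_ie^{\eta g_i(\boldsymbol x)}$, and multiply $P_i$ by $e^{\eta g_i(\boldsymbol x)}$. Since $\boldsymbol\alpha^*$ is the mean of a random such $\boldsymbol x$, Hoeffding's lemma shows that $\sum_iP_i$ grows by a factor of at most $e^{\eta\|\boldsymbol\mu\|_\infty+\eta^2/2}$. The average $\hat{\boldsymbol\alpha}$ of the choices thus has $g_i(\hat{\boldsymbol\alpha})\le\|\boldsymbol\mu\|_\infty+\eta/2+\ln(2m)/(\eta T)$. Optimize over $\eta$. □

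**The decision problems.** Let $0<\delta<1/2$. An instance of $\mathrm{Gap}_\infty(\gamma,\delta)$ is a rational pair $(\Phi,\boldsymbol f)$ with $\Phi\in[-1,1]^{m\times n}$. The task is to distinguish two cases.

- YES: $\boldsymbol f=\Phi\boldsymbol\alpha^*$ for an $n^\delta$-sparse $\boldsymbol\alpha^*\in\Delta^n$.
- NO: $\|\Phi\boldsymbol\alpha-\boldsymbol f\|_\infty\ge\gamma\sqrt{2\ln(2m)/T}$ for all $T\in[n^\delta,n^{1-\delta}]$ and all $T$-sparse $\boldsymbol\alpha\in\mathbb R^n$.

An instance of $\mathrm{Gap}_2(\gamma,\delta)$ is a pair $(\boldsymbol B,\boldsymbol b)$, where the columns of $\boldsymbol B$ have Euclidean norm at most one. The YES case is the same, and the inequality in the NO case is
$$\|\boldsymbol B\boldsymbol\alpha-\boldsymbol b\|_2\ge\gamma\max(1,\|\boldsymbol\alpha\|)/\sqrt T .$$
An algorithm that beats the NO bound on YES instances, for even one $T$ in the range, decides the problem: run it for its allotted time and check its output.

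**Networks.** A *network* is a multigraph without loops or isolated nodes. Each node $v$ has a nonempty finite label set $\Sigma_v$. Each edge $e=uv$ has maps $\pi_{e,u}$ and $\pi_{e,v}$ from $\Sigma_u$ and $\Sigma_v$ into a common set, and we say that $e$ *compares* their values. A labeling satisfies $e$ if the two values agree. The *value* of the network is the largest fraction of edges that a labeling satisfies.

A *weighting* $x$ assigns a vector $x_v\in\mathbb R^{\Sigma_v}$ to each node. Its *defect* and *mass* are
$$\operatorname{def}(x)=\sum_{e=uv}\|\pi_{e,u}x_u-\pi_{e,v}x_v\|,\qquad \operatorname{mass}(x)=\sum_v\deg(v)\|x_v\|.$$
Both are seminorms, and $\operatorname{def}\le\operatorname{mass}$. A weighting is $T$-sparse if each $x_v$ is. A network is *$(T,\gamma)$-sound* if $\operatorname{def}(x)\ge\gamma\operatorname{mass}(x)$ for every $T$-sparse weighting.

**Cited results.** We use the following four facts.

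(F1) [15] Under ETH there is $\epsilon_0>0$ for which the following holds. Consider systems of at most $\ell^2$ binary constraints on $\ell$ variables over an alphabet $\Sigma$. No algorithm with running time $g(\ell)|\Sigma|^{O(1)}$, for computable $g$, distinguishes satisfiable systems from those in which every assignment violates an $\epsilon_0$ fraction of the constraints. This statement, the Parameterized Inapproximability Hypothesis, is our only use of ETH.

(F2) [16] A projection game is a bipartite network whose maps on one side are identities. If its value is at most $1-\epsilon$, then its $s$-fold parallel repetition has value at most $e^{-c\epsilon^2s}$, for an absolute $c>0$.

(F3) [17, 18] For 3CNF formulas in which each variable occurs a bounded number of times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed fraction of the clauses. Bounded-degree graphs with constant edge expansion can be constructed on any number of nodes.

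(F4) [19] For every $\zeta>0$ there is $\nu$ such that the probability of any halfspace changes by at most $\zeta$ when independent uniform signs are replaced by $\nu$-wise independent ones.

## 3. FROM NETWORKS TO SPARSE APPROXIMATION

Soundness is a statement about the $\ell_1$ norm. The next lemma converts it to the $\ell_\infty$ norm with the right constant.

**Lemma 3.1.** *Fix $\eta\in(0,1/5)$. For large $n$, one can construct in polynomial time a matrix $R\in\{\pm1\}^{m_0\times n}$ with $m_0\ge n^{1/\eta}$ such that, for all $T\ge C_\eta\log n$ and all $T$-sparse $z$,*
$$\|Rz\|_\infty\ge(1-3\eta)\sqrt{2\ln m_0/T}\,\|z\|.$$

*Proof.* Let $G(z)=\mathbb E\max_{j\le J}\langle\sigma^j,z\rangle$, where $\sigma^1,\dots,\sigma^J$ are independent uniform sign vectors. This function is convex, positively homogeneous, and invariant under permutations and sign changes. Hence $G(z)\ge\|z\|\,G(\mathbf 1_s)/s$ for every $s$-sparse $z$.

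As $s\to\infty$, the ratio $G(\mathbf 1_s)/\sqrt s$ tends to the expected maximum of $J$ standard Gaussians, which is asymptotic to $\sqrt{2\ln J}$. We can therefore fix constants $J\ge2$ and $s_0$ so that every $s$-sparse $z$ satisfies
$$G(z)\ge(1-\eta)\sqrt{2\ln J}\,\|z\|/\sqrt{s+s_0}.\tag{1}$$

Now draw the $\sigma^j$ independently from a $\nu$-wise independent space of size $n^{O(\nu)}$, with $\nu\ge2$. Let $\|z\|_2=1$. By (F4) and Chebyshev's inequality, the distribution function of $\langle\sigma^j,z\rangle$ changes at the point $u$ by at most $\min(\zeta,u^{-2})$. The expected maximum thus changes by at most $J\int\min(\zeta,u^{-2})\,du=4J\sqrt\zeta$. Khintchine's inequality gives $G(z)\ge\frac12\mathbb E|\langle\sigma^1-\sigma^2,z\rangle|\ge1/3$. So for a large constant $\nu$, the bound (1) survives with one more factor $1-\eta$.

A row of $R$ is specified by a function $g:[n]\to[\beta]$ from a pairwise independent family, vectors $\sigma^1,\dots,\sigma^J$ from this space, and indices $j_1,\dots,j_\beta\in[J]$. Its $i$-th entry is $\sigma_i^{j_{g(i)}}$. There are $m_0=J^\beta n^{O(\nu J)}$ rows. Choose a power of two $\beta=\Theta(\log n)$ with $J^\beta\ge\max(m_0^{1-\eta},n^{1/\eta})$.

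For $i\in\operatorname{supp}z$, let $s_i$ be the number of support elements $i'$ with $g(i')=g(i)$. Then $\mathbb Es_i\le1+T/\beta$. Maximize over each of $j_1,\dots,j_\beta$ separately, and average over the other choices. By Jensen's inequality,
$$\|Rz\|_\infty\ge(1-\eta)^2\sqrt{2\ln J}\sum_i|z_i|\,\mathbb E(s_i+s_0)^{-1/2}\ge\frac{(1-\eta)^2\sqrt{2\ln J}\,\|z\|}{\sqrt{s_0+1+T/\beta}}.$$
This proves the claim for $T\ge(s_0+1)\beta/\eta$. □

**Lemma 3.2.** *Fix $\delta$ and a rational $\eta\in(0,1/5)$. Consider a network with $k\le n^\delta$ nodes, where $n=\sum_v|\Sigma_v|$ is large. Suppose that its edges are partitioned into $D\le n$ matchings and that all degrees are at least $\theta D$. In polynomial time one can construct instances of $\mathrm{Gap}_\infty$ and $\mathrm{Gap}_2$ with parameters $((1-5\eta)\theta\gamma,\delta)$. They are YES instances if the network is satisfiable, and NO instances if it is $(n^{1-\delta},\gamma)$-sound.*

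*Proof.* Identify weightings with vectors in $\mathbb R^n$. For the $c$-th matching, let $V_cx$ list the vectors $\pi_{e,u}x_u-\pi_{e,v}x_v$ over its edges. Each column of $V_c$ has at most one nonzero entry, equal to $\pm1$. After deleting or adding zero rows, $V_c$ is $n\times n$.

Stack the matrices $RV_c$ and one all-ones row to form $\Phi$, and let $\boldsymbol f=(0,\dots,0,1)$. Choose a rational $u$ with $1-2\eta\le Du^2\le1-\eta$. Stack the matrices $uV_c$ and one row with all entries $\eta$ to form $\boldsymbol B$, and let $\boldsymbol b=(0,\dots,0,\eta)$. Both matrices are normalized as required. A satisfying labeling gives an exact solution, with weight $1/k$ on each chosen label.

Now suppose that the network is sound, and let $\boldsymbol\alpha$ have at most $T\in[n^\delta,n^{1-\delta}]$ nonzero entries. If $\|\boldsymbol\alpha\|<1-\eta$, the last row alone gives error at least $\eta^2$, which exceeds both NO bounds for large $n$. Otherwise $\|\boldsymbol\alpha\|\ge(1-\eta)\max(1,\|\boldsymbol\alpha\|)$. Each $V_c\boldsymbol\alpha$ is $T$-sparse, and
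$$\frac1D\sum_c\|V_c\boldsymbol\alpha\|=\frac{\operatorname{def}(\boldsymbol\alpha)}D\ge\theta\gamma\|\boldsymbol\alpha\|.$$
For $\Phi$, apply Lemma 3.1 to the largest term and use $\ln(2m)\le(1+2\eta)\ln m_0$. For $\boldsymbol B$, the Cauchy–Schwarz inequality gives $\frac1D\sum_c\|V_c\boldsymbol\alpha\|_2^2\ge(\theta\gamma\|\boldsymbol\alpha\|)^2/T$. □

## 4. THE TAGGING CONSTRUCTION

We now turn soundness for 1-sparse weightings into soundness for $n^{1-\delta}$-sparse weightings. Let $A=\lceil16/\delta\rceil$. For a large integer $N$, put
$$L=\lceil\log_2N\rceil,\qquad r=\lceil\log N/\log L\rceil,\qquad w=Ar,\qquad H=L^{100}.$$
Choose a prime $q\in[H^A,2H^A]$, and let $h=\lfloor q/H^6\rfloor$ and $T_0=\lfloor h^w/q^2\rfloor$. Then $w=o(L)$ and $N\le q^r\le N^{O(1)}$. Since $h\ge q^{1-7/A}$, we also have $T_0\ge q^{w-9r}$.

Consider a network with $k\le q^{3r}$ nodes, each with between $q^w$ and $q^{w+4r}$ labels. It has $q^w\le n\le q^{w+7r}$ labels in total, and therefore
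$$n=N^{O(1)},\qquad k\le n^\delta,\qquad T_0\ge n^{1-\delta}.\tag{2}$$

Let $\mathcal P_d$ be the set of polynomials in $\mathbb F_q[t]$ of degree less than $d$. For $y\in\mathbb F_q$, let $\lambda_y=(t-y)^w$. The next lemma is a form of the theorem of Kalev and Ta-Shma [14], and its proof follows their method.

**Lemma 4.1.** *Let $\mathcal A\subseteq\mathcal P_H$ with $|\mathcal A|\le H^2T_0$. There are sets $\mathcal A_y\subseteq\mathcal A$, $y\in\mathbb F_q$, such that distinct elements of $\mathcal A_y$ are incongruent modulo $\lambda_y$, and each element of $\mathcal A$ lies outside $\mathcal A_y$ for at most $q/H^4$ values of $y$.*

*Proof.* It suffices to find one $a\in\mathcal A$ that, for all but $q/H^4$ values of $y$, is congruent to no other element. We then put $a$ in those sets $\mathcal A_y$, remove it from $\mathcal A$, and repeat.

For $Q\in\mathbb F_q[Y_0,\dots,Y_{w-1}]$ with individual degrees below $h$, write $Q[a]=Q(a,a',\dots,a^{(w-1)})$. This polynomial in $t$ has degree below $hH^2$. Requiring $Q[a]=0$ for all $a\in\mathcal A$ imposes at most $hH^4T_0<h^w$ linear conditions, so a nonzero solution exists. Take one of least total degree, and let $Y_j$ be the last variable that occurs in it.

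Since $h<q$, the derivative $\partial_jQ$ is nonzero. By minimality, $(\partial_jQ)[a]\ne0$ for some $a\in\mathcal A$. This polynomial has at most $hH^2\le q/H^4$ roots. Let $y$ not be one of them.

Suppose that $a+g\in\mathcal A$, where $g\ne0$ vanishes at $y$ to order $e\ge w$. Since $e<q$, the derivative $g^{(i)}$ vanishes to order exactly $e-i$ for $i\le j$. Expand
$$0=Q[a+g]-Q[a]=\sum_{i\le j}(\partial_iQ)[a]\,g^{(i)}+\cdots,$$
where each omitted term contains at least two factors from $g,\dots,g^{(j)}$. The term $i=j$ vanishes at $y$ to order exactly $e-j\ge1$. Every other term vanishes to higher order, a contradiction. □

We next consider tuples of polynomials in variables $Z_i$ with coefficients in $\mathbb F_q[t]$. Call a family of such tuples *small* if it uses at most $H$ variables and at most $H$ coefficient positions, and all its terms have degree below $H$ when $t$ has degree $1$ and each $Z_i$ has degree $w$. We write $p(\lambda_{\boldsymbol y})$ for the result of substituting $Z_i=\lambda_{y_i}$ for all $i$.

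**Lemma 4.2.** *Let $S$ be a small family with $|S|\le HT_0$. There are sets $S_{\boldsymbol y}\subseteq S$ on which $p\mapsto p(\lambda_{\boldsymbol y})$ is injective, such that each $p\in S$ lies in $S_{\boldsymbol y}$ with probability at least $1-H^{-2}$ for uniform $\boldsymbol y$.*

*Proof.* Substitute one variable at a time. Before substituting $Z_i$, let $\mathcal A$ be the set of entries in all coefficient positions of the partially substituted tuples. This set does not depend on $y_i$. Discard a tuple if one of its coefficients lies outside $\mathcal A_{y_i}$. Over all steps, a given tuple is discarded with probability at most $H\cdot H\cdot H^{-4}$.

Suppose that two surviving tuples are distinct before this step. For some component and some monomial in the remaining variables, they give distinct polynomials in $Z_i$. If these first differ at $Z_i^j$, their values differ by $\lambda_{y_i}^j$ times a polynomial that is nonzero modulo $\lambda_{y_i}$. So the tuples remain distinct. □

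In a *tagged network*, the edges are partitioned into *layers*, one for each $\boldsymbol y\in\mathbb F_q^\ell$. Each node has a set $K\subseteq[\ell]$ of free coordinates, and fixed values $\boldsymbol y_{-K}$ for the others. It meets only the layers that extend $\boldsymbol y_{-K}$, and has the same degree in each of them. Its labels form a small family in the variables $Z_i$, $i\in K$.

Each node also has a list of at most $H$ *masks*. A mask $p\mapsto p^I$ sets the coefficients in a set $I$ of positions to zero. The identity is always a mask, and is the only one unless we say otherwise. A weighting is *separated* in layer $\boldsymbol y$ if, at every node of that layer, for every mask and all labels $p,\tilde p$ in the support,
$$p^I(\lambda_{\boldsymbol y})=\tilde p^I(\lambda_{\boldsymbol y})\quad\Longrightarrow\quad p^I=\tilde p^I .$$

**Lemma 4.3.** *Let $\gamma\le1$. Suppose that each layer of a tagged network satisfies $\operatorname{def}\ge\gamma\operatorname{mass}$ for all $T_0$-sparse weightings separated in it. Then the network is $(T_0,\gamma-2/H)$-sound.*

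*Proof.* Let $x$ be $T_0$-sparse. At each node, apply Lemma 4.2 to all masked versions of the labels in the support. This set does not depend on the free coordinates. Form $x^{\boldsymbol y}$ by deleting the labels that have a masked version outside $S_{\boldsymbol y}$.

Then $x^{\boldsymbol y}$ is separated in layer $\boldsymbol y$, and each label is deleted in at most a $1/H$ fraction of the layers of its node. With subscripts denoting layers, $\sum_{\boldsymbol y}\operatorname{mass}_{\boldsymbol y}(x-x^{\boldsymbol y})\le\operatorname{mass}(x)/H$. Hence
$$\operatorname{def}(x)\ge\sum_{\boldsymbol y}\Big(\gamma\operatorname{mass}_{\boldsymbol y}(x^{\boldsymbol y})-\operatorname{mass}_{\boldsymbol y}(x-x^{\boldsymbol y})\Big)\ge(\gamma-2/H)\operatorname{mass}(x).\qquad\square$$

We also need a starting network. The last step of its construction is a version of Moshkovitz's fortification [20].

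**Lemma 4.4.** *Fix $\eta>0$. An instance of (F1) can be transformed in time $g(\ell)|\Sigma|^{O(1)}$ into a regular bipartite network with at most $g(\ell)$ edges and label sets of size $|\Sigma|^{O(1)}$, for a computable $g$. The network is satisfiable in the first case of (F1), and $(1,1-\eta)$-sound in the second.*

*Proof.* All the steps below preserve satisfiability, so consider the second case. Join each constraint, labeled by one of its satisfying pairs, to its two variables. (If a constraint has no such pair, substitute a fixed unsatisfiable instance.) This projection game has value at most $1-\epsilon_0/2$. By (F2), a constant number of repetitions reduces the value to at most $\eta^2/4$.

Replace each node $u$ by $\deg u$ copies. Replace each edge $uv$ by $P/(\deg u\deg v)$ parallel edges between each pair of copies, where $P$ is a common multiple of these denominators. The graph is now $P$-regular. Choosing a random copy of each node shows that the value has not increased.

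Finally, let $s=\lceil2/\eta\rceil$. The new nodes are the $s$-tuples of nodes from one side, labeled by $s$-tuples of labels. A new edge is specified by an old edge $uv$, a position for $u$ in a left tuple, a position for $v$ in a right tuple, and the remaining entries of both tuples. It applies the old comparison at these two positions. The graph is regular. Completing each old node to a random tuple shows that the value is still at most $\eta^2/4$.

For a function $\phi$ of a uniform tuple, let $\bar\phi(u)=\frac1s\sum_i\mathbb E[\phi\mid u_i=u]$. Since the entries are independent,
$$\operatorname{Var}\bar\phi\le\frac1s\sum_i\operatorname{Var}\mathbb E[\phi\mid u_i]\le\frac1s\operatorname{Var}\phi .$$
Let a node set $W$ have densities $\omega_1,\omega_2$ on the two sides, with mean $\omega$. Apply this bound to its two indicator functions. By Cauchy–Schwarz, the fraction of edges inside $W$ is at most $\omega_1\omega_2+\sqrt{\omega_1\omega_2}/s\le\omega^2+\omega/s$. For any labeling, the fraction of edges that are both satisfied and inside $W$ is therefore at most
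$$\min(\eta^2/4,\ \omega^2+\omega/s)\le\eta\omega.\tag{3}$$

A 1-sparse weighting consists of a labeling and weights, say of magnitudes $\theta_v$. An edge $uv$ has defect $\theta_u+\theta_v$ if it is violated, and at least $\theta_u+\theta_v-2\min(\theta_u,\theta_v)$ otherwise. Integrate (3) over the level sets $\{v:\theta_v>\theta\}$. This shows that the sum of $2\min(\theta_u,\theta_v)$ over satisfied edges is at most $\eta$ times the mass. □

**Theorem 4.5.** *Assume ETH. For all constants $\gamma<1$ and $\delta\in(0,1/2)$, neither $\mathrm{Gap}_\infty(\gamma,\delta)$ nor $\mathrm{Gap}_2(\gamma,\delta)$ can be decided in polynomial time.*

*Proof.* Take the network of Lemma 4.4 for a small $\eta$, with node set $[\ell']$. Let $N$ be its largest label-set size, increased if necessary to a large computable function of $\ell$. Embed each $\Sigma_v$ in $\mathcal P_r$.

We build a tagged network with nodes $(v,\boldsymbol y_{-v})$, where $\boldsymbol y\in\mathbb F_q^{\ell'}$ and coordinate $v$ is free. The labels of such a node are the polynomials
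$$z+aZ_v,\qquad z\in\mathcal P_{w+r},\quad a\in\Sigma_v .$$
In layer $\boldsymbol y$, the *tag* of this label is $z+a\lambda_{y_v}$. For each old edge $e=uv$, the layer has an edge between $(u,\boldsymbol y_{-u})$ and $(v,\boldsymbol y_{-v})$. It compares the pairs $(\text{tag},\pi_{e,\cdot}(a))$.

If $(a_v)$ satisfies the old network, label $(v,\boldsymbol y_{-v})$ by $\sum_{u\ne v}a_u\lambda_{y_u}+a_vZ_v$. All tags in layer $\boldsymbol y$ equal $\sum_ua_u\lambda_{y_u}$, so every edge is satisfied.

Suppose instead that the old network is $(1,1-\eta)$-sound. Take a weighting that is separated in a layer, and split it according to the tag. Every edge compares tags, so the defect and the mass of the layer are sums over the parts. Each part has at most one label per node, and is thus a 1-sparse weighting of the old network. By Lemma 4.3, the tagged network is $(T_0,1-\eta-2/H)$-sound.

There are $\ell'q^{\ell'-1}\le q^r$ nodes, each with between $q^w$ and $q^{w+2r}$ labels, so (2) applies. The graph is regular and bipartite, of degree at most $qg(\ell)\le n$, and hence splits into perfect matchings. Apply Lemma 3.2 with $\theta=1$. For small $\eta$ and large $N$, the resulting parameter exceeds $\gamma$. The reduction takes time $N^{O(1)}$, with an exponent independent of $\ell$. A polynomial-time algorithm would therefore contradict (F1). □

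The matrices $\Phi$ in this proof have $\pm1$ entries, and $m$ is a large power of $n$. Some separation between $T$ and $m$ is necessary, because error $O(\sqrt{\log(2m/T)/T})$ is attainable for $T\le m$ [21]. Appending zero columns makes the system underdetermined without changing $k$, $T$ or the error.

## 5. NP-HARDNESS

The construction above uses one coordinate of $\boldsymbol y$ per node, so it cannot start from a formula of polynomial size. In this section we use only $r$ coordinates, at the price of labels of polylogarithmic length. We then shorten the labels, in the spirit of proof composition [22].

A network is *affine of width $s$* if each label set is a product of $s$ subsets of $\mathbb F_q$, and each edge map is the restriction of an affine map $\mathbb F_q^s\to\mathbb F_q^s$. We pad shorter vectors with zeros and identify $\mathcal P_d$ with $\mathbb F_q^d$. Such a network is stored by listing its subsets and matrices, not its labels.

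**Lemma 5.1.** *A formula from (F3) can be transformed into an affine network of width $4$ and bounded degree, over any prime field with $q>3$. The network is satisfiable in the first case of (F3), and $(1,\Omega(1))$-sound in the second.*

*Proof.* Variables have labels in $\{0,1\}$. Clauses have labels $(l_1,l_2,l_3,s)\in\{0,1\}^3\times\{1,2,3\}$. The $i$-th edge of a clause compares $(l_i,\ l_1+l_2+l_3-s)$ with the pair formed by the value of its $i$-th literal and $0$. Add an expander on all $N$ nodes, whose edges compare $0$ with $0$. Satisfiability is preserved.

Consider a 1-sparse weighting with magnitudes $\theta_v$, and let $\theta$ be their median. Every edge has defect at least $|\theta_u-\theta_v|$, so expansion gives $\sum_v|\theta_v-\theta|=O(\operatorname{def})$. In the second case, $\Omega(N)$ edges are violated, each with defect $\theta_u+\theta_v$. As degrees are bounded, it follows that $N\theta=O(\operatorname{def})$. Hence $\operatorname{mass}=O(\operatorname{def})$. □

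From now on, $N$ is the number of nodes of this network, and the other parameters are those of Section 4. Each of the next three transformations preserves satisfiability.

**Lemma 5.2.** *The network of Lemma 5.1 can be transformed into an affine network of width $L^5$, with at most $Nrq^r$ nodes and degree $O(q)$. In the second case of (F3), it is $(T_0,1/L)$-sound.*

*Proof.* Name the old nodes by distinct strings $v\in\{0,\dots,L-1\}^r$. The new nodes are $(v,i,\boldsymbol y_{-i})$, where $i\in[r]$, $\boldsymbol y\in\mathbb F_q^r$, and coordinate $i$ is free. A label is a pair $(p,g)$ of polynomials in $Z_i$ of degree less than $L$, with coefficients in $\mathcal P_{4+rLw}$. In layer $\boldsymbol y$, put
$$\mathrm{tag}=p(\lambda_{y_i}),\qquad \mathrm{in}=g(\lambda_{y_i}),\qquad \mathrm{out}=\text{the coefficient of }Z_i^{v_i}\text{ in }g.$$
For $i=1$ the label is $p$ alone, and $g$ means $p$. For $i=r$ we require $\mathrm{out}\in\Sigma_v$.

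Each layer has two kinds of edges. For $i<r$, a *chain edge* compares $(\mathrm{tag},\mathrm{out})$ at $(v,i)$ with $(\mathrm{tag},\mathrm{in})$ at $(v,i+1)$. For each old edge $e=uv$, a *cross edge* compares $(\mathrm{tag},\pi_{e,\cdot}(\mathrm{out}))$ at $(u,r)$ and $(v,r)$. This is a tagged affine network of the stated size.

Given a satisfying labeling, let $F=\sum_va_vZ_1^{v_1}\cdots Z_r^{v_r}$. Let $F_{v,i}$ be the coefficient of $Z_1^{v_1}\cdots Z_{i-1}^{v_{i-1}}$ in $F$, which is a polynomial in $Z_i,\dots,Z_r$. Label $(v,i,\boldsymbol y_{-i})$ by $(F,F_{v,i})$, with $Z_j=\lambda_{y_j}$ substituted for all $j\ne i$. This satisfies every edge.

For soundness, take a weighting that is separated in one layer. All edges compare tags, so we may restrict it to a single tag. Let $\eta_v$ be the total defect on the chain of $v$. Let $\tau(x)=\|x\|-\|x\|_\infty$ be the $\ell_1$ distance from $x$ to the 1-sparse vectors. This function is 1-Lipschitz, does not increase under images, and is preserved by maps that are injective on the support.

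Separation gives $\tau(x_{v,1})=0$, and makes $(\mathrm{tag},\mathrm{in})$ injective on the support of $x_{v,i+1}$. So $\tau(x_{v,i+1})$ exceeds $\tau(x_{v,i})$ by at most the defect of the edge between them. Thus $\tau(x_{v,i})\le\eta_v$ for all $i$.

The sums of the entries of $x_{v,i}$ and $x_{v,r}$ differ by at most $\eta_v$, and every vector satisfies $\|x\|\le|\sum_ax(a)|+2\tau(x)$. Keep only the largest entry of $x_{v,r}$, and let $\xi_v$ be its image under $\mathrm{out}$. Then
$$\|x_{v,i}\|\le\|x_{v,r}\|+3\eta_v\le\|\xi_v\|+4\eta_v .$$

The vectors $\xi_v$ form a 1-sparse weighting of the old network. Its defect is at most that of the cross edges plus $\sum_v\deg(v)\eta_v$, which is $O(\operatorname{def}(x))$. Lemma 5.1 gives $\sum_v\|\xi_v\|=O(\operatorname{def}(x))$, and so $\operatorname{mass}(x)=O(r)\operatorname{def}(x)$ in the layer. Apply Lemma 4.3 and use $r=o(L)$. □

An affine network is *local* if every edge has a set of at most two coordinates such that both of its maps copy all other coordinates, and compute these coordinates from their old values alone.

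**Lemma 5.3.** *An affine network of width $s$ can be transformed into a local one of width $2s$ by replacing each edge with a path of length at most $6s^2$. If the old network is $(T_0,\gamma)$-sound, the new one is $(T_0,\gamma/(24s^2))$-sound.*

*Proof.* Pad each old label $a$ to $(a,0)$. The map $(a,0)\mapsto(0,\pi_{e,u}(a))$ is a composition of $g=s^2+2s$ local steps: add the $s^2$ multiples of input coordinates, add the $s$ constants, and erase the $s$ inputs. Create a path of $g$ edges from $u$, whose new nodes have label set $\mathbb F_q^{2s}$. Each edge compares one step, applied to the earlier label, with the later label. Do the same from $v$, and identify the two last nodes. Satisfying labelings extend along the path.

Let $\eta_e$ be the total defect on this path. By the triangle inequality, the defect of the old edge is at most $\eta_e$, and every vector on the path has norm at most $\|x_u\|+\|x_v\|+\eta_e$. The new mass is therefore at most $4g(1/\gamma+1)\sum_e\eta_e\le(24s^2/\gamma)\sum_e\eta_e$. □

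**Lemma 5.4.** *Fix an integer $\rho\ge1$. Let $\ell>3\rho$, $d\le L$ and $\kappa=\binom\ell{3\rho}$. A local network of width at most $d\binom\ell\rho$ can be transformed into an affine network of width $O_\rho(d+w)$. The number of nodes grows by a factor of at most $\kappa q^\ell$, and the degree by a factor of at most $\kappa q^{3\rho}$. If $\rho=1$, each node has between $q^w$ and $q^{w+4d}$ labels. If the old network is $(T_0,\gamma)$-sound, the new one is $(T_0,\gamma/(2\kappa^3)-2/H)$-sound.*

*Proof.* Group the coordinates into *cells* of size $d$, indexed by the $\rho$-subsets $c$ of $[\ell]$. An old label is then $a=(a_c)\in\prod_c\Gamma_{v,c}$, with $\Gamma_{v,c}\subseteq\mathcal P_d$. Each old edge $e$ acts on a set $I_e$ of at most two cells. Write $Z^S=\prod_{i\in S}Z_i$ and $\lambda^S=\prod_{i\in S}\lambda_{y_i}$.

*Construction.* The new nodes are $(v,K,\boldsymbol y_{-K})$, where $K\subseteq[\ell]$ and $|K|=3\rho$. Their labels are the polynomials
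$$p=\sum_{S\subseteq K,\ |S|\le\rho}p_SZ^S,$$
with $p_S\in\Gamma_{v,S}$ if $|S|=\rho$, and $p_S\in\mathcal P_{d+(\rho-|S|)w}$ otherwise. The masks erase the coefficients of at most two cells. Layer $\boldsymbol y$ has the following edges.

(i) For each $v$ and each pair $K\ne K'$, there are $\deg(v)$ parallel edges between $(v,K)$ and $(v,K')$. They compare $p(\lambda_{\boldsymbol y})$ together with $(p_c)_{c\subseteq K\cap K'}$.

(ii) For each old edge $e=uv$ and each $K$ containing the cells of $I_e$, there is an edge between $(u,K)$ and $(v,K)$. It compares $p^{I_e}(\lambda_{\boldsymbol y})$ together with the result of applying $\pi_{e,\cdot}$ to the cells $(p_c)_{c\subseteq K}$. This is well defined by locality.

The size bounds are immediate. Given a satisfying labeling in which $v$ has label $a$, label $(v,K,\boldsymbol y_{-K})$ by $\sum_ca_cZ^c$, with the variables outside $K$ substituted. Then $p_c=a_c$ for $c\subseteq K$, and $p^I(\lambda_{\boldsymbol y})=\sum_{c\notin I}a_c\lambda^c$. The labels at the ends of $e$ agree outside $I_e$, so all edges are satisfied.

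For soundness, let $x$ be $T_0$-sparse and separated in layer $\boldsymbol y$. Below, the defect and mass of $x$ refer to this layer.

*Step 1: recovering old labels.* Let $\xi_{v,K}$ be the image of $x_{v,K}$ under $p\mapsto(p(\lambda_{\boldsymbol y}),(p_c)_{c\subseteq K})$. By separation, it has the same norm as $x_{v,K}$, and at most one nonzero entry for each value $z$ of the first coordinate. Let $\eta_v$ be the sum of the defects of the edges (i) at $v$, counting each pair $K,K'$ once.

Fix $v$, $z$ and a reference set $K_0$. Let $\theta_K$ be the weight of the entry of $\xi_{v,K}$ at $z$. If all $\theta_K$ are nonzero and their cells agree on all overlaps, the cells combine into a label $a\in\Sigma_v$, and we set $X_v(z,a)=\theta_{K_0}$. All other entries of $X_v$ are zero. Let $\mathrm{pr}_K$ retain the first coordinate and the cells inside $K$. We claim that
$$\|\mathrm{pr}_KX_v-\xi_{v,K}\|\le\eta_v.\tag{4}$$

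It suffices to check this for each $z$. If the cells were combined, the error $|\theta_K-\theta_{K_0}|$ is the defect at $z$ between $K$ and $K_0$. Otherwise the error is $|\theta_K|$. If some $\theta_{K'}$ vanishes, this is the defect at $z$ between $K$ and $K'$. If $K'$ and $K''$ disagree on a cell, their defect at $z$ is $|\theta_{K'}|+|\theta_{K''}|$, and any other $K$ has defect at least $|\theta_K|-|\theta_{K'}|$ with $K'$. This proves (4).

*Step 2: comparing along an old edge.* Let $e=uv$ and $I=I_e$. Let $Y_{e,u}$ be the image of $X_u$ under
$$(z,a)\mapsto(z',a')=\Big(z-\sum_{c\in I}a_c\lambda^c,\ \pi_{e,u}(a)\Big),$$
and define $Y_{e,v}$ in the same way.

For a cell $c\notin I$, choose $K$ containing $c$ and the cells of $I$. On the support of $X_u$, we have $z'=p^I(\lambda_{\boldsymbol y})$ for a label $p$ in the support of $x_{u,K}$ with $p_c=a_c$. By separation, $z'$ determines $a_c$. The same holds at $v$.

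So once $z'$ and the cells of $a'$ in $I$ are fixed, each of $Y_{e,u}$ and $Y_{e,v}$ has at most one nonzero entry. Some projection $\mathrm{pr}_K$, with $K$ containing the cells of $I$, preserves the norm of the difference of these two entries. Summing over such $K$ and using (4),
$$\|Y_{e,u}-Y_{e,v}\|\le\sum_K\|\mathrm{pr}_KY_{e,u}-\mathrm{pr}_KY_{e,v}\|\le\eta'_e+\kappa(\eta_u+\eta_v),$$
where $\eta'_e$ is the total defect of the edges (ii) of $e$. The edges (i) have multiplicity $\deg(v)$, so
$$\sum_{e=uv}\|Y_{e,u}-Y_{e,v}\|\le\kappa\operatorname{def}(x).\tag{5}$$

*Step 3: applying the old soundness.* For each $o\in\mathbb F_q[t]$, put $X_v^o(a)=X_v(o+\sum_ca_c\lambda^c,\ a)$. This is a $T_0$-sparse weighting of the old network. Under the map of Step 2 we have $z'=o+\sum_{c\notin I}a'_c\lambda^c$, so $z'$ and $o$ determine each other once $a'$ is given. The left side of (5) therefore equals $\sum_o\operatorname{def}(X^o)$, which is at least $\gamma\sum_v\deg(v)\|X_v\|$.

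Each of the $\kappa$ nodes $(v,K)$ has degree at most $\kappa\deg(v)$ in the layer. By (4) and (5),
$$\operatorname{mass}(x)\le\kappa^2\sum_v\deg(v)\big(\|X_v\|+\eta_v\big)\le\kappa^2(\kappa/\gamma+1)\operatorname{def}(x).$$
Lemma 4.3 completes the proof. □

**Theorem 5.5.** *For every $\delta\in(0,1/2)$ there is $C$ such that $\mathrm{Gap}_\infty(\gamma,\delta)$ and $\mathrm{Gap}_2(\gamma,\delta)$ are NP-hard for $\gamma=(\log n)^{-C}$.*

*Proof.* Start from the network of Lemma 5.2, and take $N$ large.

First apply Lemma 5.3, and then Lemma 5.4 with $\rho=6$, $\ell=r$ and $d=1$. This is allowed because $\binom r6\ge2L^5$. The width becomes at most $c_1w$, for an absolute integer $c_1$. Since $2\kappa^3\le L^{54}$, the network is $(T_0,L^{-67})$-sound in the second case of (F3).

Apply Lemma 5.3 again, and then Lemma 5.4 with $\rho=1$, $\ell=2c_1A$ and $d=r$. The final network is satisfiable in the first case and $(T_0,L^{-70})$-sound in the second.

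It has degree $q^{O(1)}$ and at most $Nq^{2r+O_A(1)}\le q^{3r}$ nodes, where we used $N\le L^r\le q^{r/100}$. Each node has between $q^w$ and $q^{w+4r}$ labels. So (2) applies, and all labels can be listed in polynomial time.

Greedy edge coloring gives $D=q^{O(1)}=(\log n)^{O(1)}$ matchings. Apply Lemma 3.2 with $\theta=1/D$ and $\eta=1/10$. □

In this theorem one may replace $R$ by a Hadamard matrix of order less than $2n$, which satisfies $\|Rz\|_\infty\ge\|z\|_2\ge\|z\|/\sqrt T$. Then $m=n(\log n)^{O(1)}$. The hardness thus extends almost to $T=m$, where Gaussian elimination finds an exact solution.

## 6. CONSEQUENCES FOR THE DANTZIG SELECTOR

The Dantzig Selector [23] measures the residual by $\|\boldsymbol B^\top(\boldsymbol B\boldsymbol\alpha-\boldsymbol b)\|_\infty$. This is the case $\Phi=\boldsymbol B^\top\boldsymbol B$, in which the rate $1/T$ was observed in [1]. Part (a) below follows from the standard analysis of the orthogonal greedy algorithm [24].

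**Theorem 6.1.** *Let the columns of $\boldsymbol B$ have Euclidean norm at most one. Let $\Phi=\boldsymbol B^\top\boldsymbol B$ and $\boldsymbol f=\Phi\boldsymbol\alpha^*+\boldsymbol\mu$ with $\|\boldsymbol\alpha^*\|\le1$.*

*(a) A $T$-sparse $\hat{\boldsymbol\alpha}$ with $\|\Phi\hat{\boldsymbol\alpha}-\boldsymbol f\|_\infty\le\|\boldsymbol\mu\|_\infty+2/T$ can be found in polynomial time.*

*(b) Let $\boldsymbol\mu=0$, let $\boldsymbol\alpha^*$ be $n^\delta$-sparse, and let $n^\delta\le T\le n^{1-\delta}$. Under ETH, no polynomial-time algorithm with $T$-sparse output guarantees error $c/T$ for a constant $c<1/2$. Unless $\mathrm P=\mathrm{NP}$, none does so for $c=(\log n)^{-C'}$, where $C'$ depends only on $\delta$.*

*Proof.* (a) By linear programming, find $\bar{\boldsymbol\alpha}$ with $\|\bar{\boldsymbol\alpha}\|\le1$ and $\|\Phi\bar{\boldsymbol\alpha}-\boldsymbol f\|_\infty\le\|\boldsymbol\mu\|_\infty$. Run orthogonal matching pursuit on $\boldsymbol B\bar{\boldsymbol\alpha}$. Let $\boldsymbol r_j$ be the residual after $j$ steps, and put $a_j=\|\boldsymbol r_j\|_2^2$ and $c_j=\|\boldsymbol B^\top\boldsymbol r_j\|_\infty$.

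Then $a_j=\langle\boldsymbol r_j,\boldsymbol B\bar{\boldsymbol\alpha}\rangle\le c_j$ and $a_{j+1}\le a_j-c_j^2$. Induction gives $a_j\le1/(j+1)$, which is also the Euclidean upper bound matched by Theorem 4.5. With $s=\lfloor T/2\rfloor$, we get $\sum_{j=s}^Tc_j^2\le1/(s+1)$. So $c_j\le2/T$ for some $j\le T$, and we output that iterate.

(b) Given an instance of $\mathrm{Gap}_2(\gamma,\delta)$ with $\gamma^2>2c$, run the algorithm on $\boldsymbol f=\boldsymbol B^\top\boldsymbol b$. In the YES case, Hölder's inequality gives
$$\|\boldsymbol B\hat{\boldsymbol\alpha}-\boldsymbol b\|_2^2\le\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*\|\,\|\Phi\hat{\boldsymbol\alpha}-\boldsymbol f\|_\infty\le\frac{2c}T\max(1,\|\hat{\boldsymbol\alpha}\|)^2 .$$
In the NO case, no $T$-sparse vector meets this bound. Apply Theorems 4.5 and 5.5. □

## 7. CONCLUSIONS

Under ETH, the existence of a very sparse exact solution does not improve the worst-case error of efficient sparse approximation, even in the leading constant. The guarantee of the MUSE is optimal up to an absolute constant, and that of Lemma 2.1 is asymptotically exact. Both rates discussed in [1] are computational thresholds: $1/\sqrt T$ for general matrices and $1/T$ for Gram matrices.

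These are worst-case results, and they do not describe the iterates of the MUSE on random matrices. It also remains open whether the sharp constants follow from $\mathrm P\ne\mathrm{NP}$ alone.
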